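# Where a Convex Complementarity Function Can Be Differentiable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Chen and Martínez-Legaz proved that, if a cone and its dual are solid, no complementarity function (C-function) is both cone-convex and differentiable everywhere. We determine where differentiability has to fail. For every closed convex cone in a Banach space, a cone-convex C-function is nondifferentiable at each degenerate complementary pair, and no C-function is cone-pseudoconvex near such a pair. For cones that admit a continuous cone-convex C-function, we give a necessary and sufficient geometric condition for some such function to be Fréchet differentiable at a prescribed complementary pair. Here the ordering cone of the target space must have dimension at least two and a strictly positive functional. For symmetric and polyhedral cones, and ordering cones of dimension at least two, we construct a cone-convex C-function that is $C^\infty$ except at the degenerate pairs. For other cones, nondifferentiability can be unavoidable even at strictly complementary pairs.

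**Keywords:** Complementarity functions, cone convexity, strict complementarity, symmetric cone, closed convex cone.

## 1 Introduction

Let $X$ be a real Banach space, let $K\subseteq X$ be a closed convex cone, and let $K^+=\{y\in X^*:\langle x,y\rangle\ge0\ \ \forall x\in K\}$. Given $F:X\to X^*$, the generalized complementarity problem (GCP) of Karamardian [10] asks for a point $x$ with
$$x\in K,\quad F(x)\in K^+,\quad \langle x,F(x)\rangle=0 .$$
Taking for $K$ the nonnegative orthant gives the nonlinear complementarity problem (NCP). Second-order cones and, more generally, symmetric cones give the problems known as SOCCP and SCCP.

Many solution methods rewrite the GCP as an equation $\Phi(x,F(x))=0$. Put
$$Z=X\times X^*,\qquad C=K\times K^+,\qquad M=\{(x,y)\in C:\langle x,y\rangle=0\}.$$
A mapping $\Phi$ from $Z$ to a Banach space $Y$ is a *C-function* if $\Phi^{-1}(0)=M$. The points of $M$ are the *complementary pairs*. For $K=\mathbb R_+$ and $Y=\mathbb R$ one speaks of NCP-functions. See [2, 6] for accounts of the subject.

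Miri and Effati [12] showed that an NCP-function cannot be pseudoconvex, and hence cannot be both convex and differentiable. To our knowledge, the most general result of this kind is the following one, due to Huang, Chen and Martínez-Legaz. In it, $L\subseteq Y$ is a pointed closed convex cone and $X\neq\{0\}$.

**Theorem 1.1.** ([8, Theorem 2.1]) *If $K$ and $K^+$ have nonempty interior, then no C-function is $L$-pseudoconvex on $Z$.*

The proof finds one point of nondifferentiability for an $L$-convex C-function, namely the origin. For $K=\mathbb R_+$ there need be no other, as the Fischer–Burmeister function $\sqrt{a^2+b^2}-a-b$ shows. For general cones, Theorem 1.1 does not say which other points are affected.

To answer this question, we write
$$x^\triangle=\{u\in K^+:\langle x,u\rangle=0\}\quad(x\in K),\qquad y^\triangle=\{v\in K:\langle v,y\rangle=0\}\quad(y\in K^+).$$
A pair $(x,y)\in M$ is *degenerate* if $\langle v,u\rangle>0$ for some $v\in y^\triangle$ and $u\in x^\triangle$. The set of degenerate pairs is denoted by $\mathcal D$. For a symmetric cone, nondegeneracy is the usual strict complementarity condition $x+y\in\operatorname{int}K$.

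Throughout, $K$ is not a linear subspace. This excludes only a trivial case, since otherwise the quotient map $Z\to Z/M$ is a linear C-function. Choosing $v\in K$ with $-v\notin K$ and separating $-v$ from $K$, we see that $(0,0)\in\mathcal D$. No solidity is assumed. Our results are as follows.

- Theorem 2.1 extends Theorem 1.1 to all these cones and to every neighborhood of every degenerate pair.
- Theorem 2.2, the main result, concerns cones $K$ that admit a continuous $L$-convex C-function, where $L$ has dimension at least two and a strictly positive functional. It characterizes the complementary pairs at which some such function is Fréchet differentiable, and it bounds the rank of the derivative. Weakening convexity to scalar quasiconvexity adds no pairs, as long as the derivative is required to be nonzero.
- Theorem 2.3 shows that Theorem 2.1 is exact for symmetric cones, polyhedral cones and their products, when $\dim L\ge2$. A single $L$-convex C-function is $C^\infty$ at every point outside $\mathcal D$.
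- Theorem 2.4 evaluates the criterion for epigraphs of uniformly convex norms. It shows that nondifferentiability can be forced outside $\mathcal D$.

We end the introduction with the convexity notions. Write $a\ge_Lb$ if $a-b\in L$, and $a>_Lb$ if $a-b\in L\setminus\{0\}$. Let $U\subseteq Z$ be open and convex. When $U$ is not mentioned, $U=Z$.

(a) $\Phi$ is *$L$-convex* on $U$ if $\Phi((1-\lambda)z+\lambda w)\le_L(1-\lambda)\Phi(z)+\lambda\Phi(w)$ for $z,w\in U$ and $\lambda\in(0,1)$.

(b) $\Phi$ is *$L$-pseudoconvex* on $U$ if it is Gâteaux differentiable on $U$ and, for $z,w\in U$,
$$D\Phi(z)(w-z)\ge_L0\ \Rightarrow\ \Phi(w)\ge_L\Phi(z),\qquad \Phi(w)<_L\Phi(z)\ \Rightarrow\ D\Phi(z)(w-z)<_L0 .$$
This is the definition of [8], with Gâteaux derivatives in place of Fréchet derivatives.

(c) $\Phi$ is *scalarly $L$-quasiconvex* if $\ell\circ\Phi$ is quasiconvex for every $\ell\in L^+$ (see [9]).

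Every $L$-convex mapping is scalarly $L$-quasiconvex, and it is $L$-pseudoconvex on any open convex set where it is differentiable. Since $L$ is closed and pointed, $L^+$ separates the points of $Y$. A functional $\ell\in L^+$ is *strictly positive* if $\ell>0$ on $L\setminus\{0\}$. Such a functional exists whenever $Y$ is separable. The dimension of a cone is the dimension of its linear span.

## 2 The main result

Let $P=C\setminus M$. This set is nonempty, is invariant under positive scaling, and satisfies $C+P\subseteq P$. In particular, it is dense in $C$.

We first treat degenerate pairs. The proof adapts the argument of [8] to a plane through the given pair.

**Theorem 2.1.** *Let $\Phi$ be a C-function, let $\bar z\in\mathcal D$, and let $U$ be an open convex neighborhood of $\bar z$. Then $\Phi$ is not $L$-pseudoconvex on $U$. If $\Phi$ is $L$-convex on $U$, then it is not Gâteaux differentiable at $\bar z$.*

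**Proof.** Write $\bar z=(x,y)$, and take $v\in y^\triangle$ and $u\in x^\triangle$ with $\langle v,u\rangle>0$. After scaling $u$ and $v$, the points $z_1=\bar z+(2v,0)$ and $z_2=\bar z+(0,2u)$ belong to $U$. The segments $[\bar z,z_1]$ and $[\bar z,z_2]$ lie in $M$, whereas $p=\frac12(z_1+z_2)$ lies in $P$.

Suppose that $\Phi$ is Gâteaux differentiable at $\bar z$. Then $D\Phi(\bar z)$ annihilates $(v,0)$ and $(0,u)$, so $D\Phi(\bar z)(p-\bar z)=0$. Either $L$-convexity or $L$-pseudoconvexity now gives $\Phi(p)\ge_L0$. As $p\notin M$, we have $\Phi(p)>_L0$.

In the convex case, this contradicts $\Phi(p)\le_L\frac12(\Phi(z_1)+\Phi(z_2))=0$. In the pseudoconvex case, it gives $D\Phi(p)(z_i-p)<_L0$ for $i=1,2$. These two vectors are opposite, which contradicts the pointedness of $L$. $\square$

Taking $\bar z=(0,0)$ recovers Theorem 1.1. To decide what happens at the remaining pairs, we use the normal cones of $C$, with reversed sign. For $z\in M$, let
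$$N(z)=\{g\in Z^*: g\ge0\text{ on }C,\ g(z)=0\}.$$
This is a weak\* closed convex cone. If $X$ is reflexive, then $N(x,y)=x^\triangle\times y^\triangle$.

For a fixed $\bar z\in M$, define
$$\delta(z)=\max\{g(\bar z):g\in N(z),\ \|g\|\le1\}\qquad(z\in M),$$
$$J(\bar z)=\{g\in Z^*:\ \operatorname{dist}(g,N(z_k))\to0\ \text{ for every sequence } z_k\in M\text{ with }\delta(z_k)\to0\}.$$
Note that $\delta(z)=0$ exactly when $N(z)\subseteq N(\bar z)$. Thus $J(\bar z)$ consists of the functionals that can be approached within every sequence of cones $N(z_k)$ that asymptotically enters $N(\bar z)$. The points $z_k$ need not converge to $\bar z$.

The set $J(\bar z)$ depends only on $K$ and $\bar z$. It is a closed convex cone, because each function $\operatorname{dist}(\cdot,N(z))$ is sublinear and 1-Lipschitz. The constant sequence $z_k=\bar z$ shows that $J(\bar z)\subseteq N(\bar z)$.

We call $f:Z\to\mathbb R$ *admissible* if it is continuous and quasiconvex, vanishes on $M$, and is negative on $P$. The first lemma relates these functions to C-functions.

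**Lemma 2.1.**

(a) *Let $\Phi$ be a scalarly $L$-quasiconvex C-function. If $\Phi$ is continuous and $\ell$ is strictly positive, then $\ell\circ\Phi$ is admissible. If $\Phi$ is Gâteaux differentiable at $\bar z\in M$, then $\operatorname{rank}D\Phi(\bar z)\le\dim N(\bar z)$.*

(b) *Let $f_1,\dots,f_m$, $m\ge1$, be convex and admissible. Let $\rho\ge0$ be a continuous convex function with zero set $C$, and let $a_0,\dots,a_m\in L$ be linearly independent. Then*
$$\Phi=\rho\,a_0+f_1a_1+\dots+f_ma_m\tag{1}$$
*is a continuous $L$-convex C-function.*

**Proof.** (a) A point $(x,y)\in C$ is the midpoint of $(2x,0)$ and $(0,2y)$, both of which lie in $M$. Hence $\ell\circ\Phi\le0$ on $C$ for all $\ell\in L^+$, that is, $\Phi(C)\subseteq-L$. Since $\Phi\ne0$ on $P$, the first claim follows.

For the second claim, observe that $\bar z+C\subseteq C$ and that $\Phi$ vanishes on $\mathbb R_+\bar z$. Therefore $-\ell\circ D\Phi(\bar z)\in N(\bar z)$ for all $\ell\in L^+$. As $L^+$ separates points, $D\Phi(\bar z)$ vanishes on the common kernel of the elements of $N(\bar z)$. This gives the rank bound.

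(b) Continuity and $L$-convexity are clear. Also, $\Phi(z)=0$ if and only if $z\in C$ and all $f_i(z)=0$, which means $z\in M$. $\square$

**Lemma 2.2.** *Let $f$ be admissible and put $\Omega=\{f<0\}$. For every $z\in M$ there is $s_z\in N(z)$ with $\|s_z\|=1$ and*
$$s_z(w)\ge\operatorname{dist}(w,Z\setminus\Omega)>0\qquad\forall w\in\Omega.\tag{2}$$

**Proof.** The set $\Omega$ is open and convex, contains $P$, and does not contain $z$. Hence some $s_z$ of norm one satisfies $s_z(w)>s_z(z)$ for all $w\in\Omega$. Since $P$ is dense in $C$, we have $s_z\ge s_z(z)$ on $C$. As $C$ is a cone containing $z$, it follows that $s_z\ge0$ on $C$ and $s_z(z)=0$. Thus $s_z$ is positive on every ball contained in $\Omega$, which gives (2). $\square$

The next lemma is the necessary half of the criterion.

**Lemma 2.3.** *Let $f$ be admissible and Fréchet differentiable at $\bar z\in M$, and suppose that $\bar g=-Df(\bar z)\ne0$. Then $\bar g\in J(\bar z)$, and $\bar g>0$ on $P$.*

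**Proof.** Let $\Omega$ and $s_z$ be as in Lemma 2.2. Suppose that $\bar g\notin J(\bar z)$. Then there are $\varepsilon>0$ and $z_k\in M$ with $\delta(z_k)\to0$ and $\operatorname{dist}(\bar g,N(z_k))>2\varepsilon$.

Let $B^*$ be the closed unit ball of $Z^*$. The convex set $N(z_k)+2\varepsilon B^*$ is weak\* closed and does not contain $\bar g$. By separation, there is a unit vector $h_k\in Z$ with
$$\bar g(h_k)>2\varepsilon,\qquad g(h_k)\le0\quad\forall g\in N(z_k).$$
Put $r=\min\{1,\varepsilon/\|\bar g\|\}$. By Fréchet differentiability, there is $t>0$ such that
$$f(\bar z+th)\le-t\bar g(h)+\varepsilon t\qquad\text{whenever }\|h\|\le2 .$$
If $\|h-h_k\|\le r$, then $\|h\|\le2$ and $\bar g(h)>\varepsilon$, so $\bar z+th\in\Omega$. Hence $\Omega$ contains the ball of radius $tr$ about $\bar z+th_k$. By (2),
$$tr\le s_{z_k}(\bar z)+t\,s_{z_k}(h_k)\le\delta(z_k).$$
This is impossible for large $k$. Therefore $\bar g\in J(\bar z)$, and in particular $\bar g(\bar z)=0$.

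For $w\in\Omega$, quasiconvexity gives $f\le0=f(\bar z)$ on $[\bar z,w]$. Thus $\bar g(w)=\bar g(w-\bar z)\ge0$. A nonzero linear functional that is nonnegative on an open set is positive on it. Hence $\bar g>0$ on $\Omega\supseteq P$. $\square$

For a nonempty bounded set $S\subseteq Z^*$, let $f_S(w)=\sup_{g\in S}(-g(w))$. This function is sublinear and Lipschitz. The following is a form of Šmulian's classical differentiability test (see [4, Chapter I]).

**Lemma 2.4.** *Suppose that $g(\bar z)\ge0$ for all $g\in S$, and that $\bar g\in S$ satisfies $\bar g(\bar z)=0$. Suppose also that $g_k\in S$ and $g_k(\bar z)\to0$ imply $\|g_k-\bar g\|\to0$. Then $f_S$ is Fréchet differentiable at $\bar z$, with derivative $-\bar g$.*

**Proof.** We have $f_S(\bar z)=0$ and $f_S(\bar z+h)\ge-\bar g(h)$. Given $\varepsilon>0$, choose $\gamma>0$ such that $\|g-\bar g\|\le\varepsilon$ whenever $g\in S$ and $g(\bar z)<\gamma$. Let $R>0$ bound the norms of the elements of $S$, and let $\|h\|\le\gamma/(2R)$.

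If $g(\bar z)<\gamma$, then $-g(\bar z+h)\le-\bar g(h)+\varepsilon\|h\|$. If $g(\bar z)\ge\gamma$, then $-g(\bar z+h)\le-\gamma+R\|h\|\le-\bar g(h)$. Hence $f_S(\bar z+h)\le-\bar g(h)+\varepsilon\|h\|$. $\square$

We can now prove the sufficient half.

**Lemma 2.5.** *Suppose that an admissible function exists, and let $\bar g\in J(\bar z)$ be positive on $P$. Then there is a sublinear admissible function with Fréchet derivative $-\bar g$ at $\bar z$.*

**Proof.** Apply Lemma 2.2 to the given admissible function to obtain $\Omega$ and $s_z$. For $z\in M$, weak\* compactness provides $p_z,q_z\in N(z)$ with
$$\|p_z-\bar g\|=\operatorname{dist}(\bar g,N(z)),\qquad\|q_z\|\le1,\qquad q_z(\bar z)=\delta(z).$$
Put
$$g_z=p_z+\delta(z)(q_z+s_z)\in N(z),\qquad S=\{g_z:z\in M\}.$$
The set $S$ is bounded, since $\|p_z\|\le2\|\bar g\|$ and $\delta(z)\le\|\bar z\|$. Moreover, $g_{\bar z}=\bar g$. The estimate $\|g_z-\bar g\|\le\operatorname{dist}(\bar g,N(z))+2\delta(z)$ and the definition of $J(\bar z)$ give
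$$\delta(z_k)\to0\ \Longrightarrow\ \|g_{z_k}-\bar g\|\to0.\tag{3}$$
Since $g_z(\bar z)\ge\delta(z)^2$, Lemma 2.4 applies. Thus $f_S$ has Fréchet derivative $-\bar g$ at $\bar z$.

It remains to check admissibility. Every $g_z$ is nonnegative on $C$ and vanishes at $z$. Hence $f_S\le0$ on $C$ and $f_S=0$ on $M$. Suppose that $f_S(w)=0$ for some $w\in P$, and choose $z_k\in M$ with $g_{z_k}(w)\to0$. By (2),
$$g_{z_k}(w)\ge\delta(z_k)\operatorname{dist}(w,Z\setminus\Omega),$$
so $\delta(z_k)\to0$. Then (3) gives $\bar g(w)=0$, a contradiction. $\square$

**Theorem 2.2.** *Assume that $\dim L\ge2$ and that $L$ has a strictly positive functional. For $\bar z\in M$, the following are equivalent.*

(a) *Some continuous $L$-convex C-function is Fréchet differentiable at $\bar z$.*

(b) *Some continuous scalarly $L$-quasiconvex C-function has a nonzero Fréchet derivative at $\bar z$.*

(c) *A continuous $L$-convex C-function exists, and $J(\bar z)$ contains a functional that is positive on $P$.*

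*Every function as in* (a) *or* (b) *satisfies $\operatorname{rank}D\Phi(\bar z)\le\dim J(\bar z)$. If the three conditions hold and $\dim J(\bar z)<\dim L$ with $\dim J(\bar z)$ finite, then equality is attained by a function as in* (a).

**Proof.** Let $\ell_0$ be strictly positive. In (1) we take $\rho=\operatorname{dist}(\cdot,C)^2$, which has Fréchet derivative zero at every point of $C$.

(a)⇒(b). The convex function $\ell_0\circ\Phi$ vanishes at $\bar z$ and is negative on $P$. So $\bar z$ is not a minimizer, and the derivative at $\bar z$ is nonzero.

(b)⇒(c). Choose $\ell\in L^+$ with $\ell\circ D\Phi(\bar z)\ne0$. For small $\varepsilon>0$, the functional $\ell_1=\ell+\varepsilon\ell_0$ is strictly positive and $\ell_1\circ D\Phi(\bar z)\ne0$. By Lemmas 2.1 and 2.3, $\bar g=-\ell_1\circ D\Phi(\bar z)$ belongs to $J(\bar z)$ and is positive on $P$. Lemma 2.5 gives a convex admissible function, and (1) with $m=1$ gives a continuous $L$-convex C-function.

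(c)⇒(a). Lemma 2.1(a) provides an admissible function. Apply Lemma 2.5, and then (1) with $m=1$.

For the rank bound, let $\Phi$ be as in (b); we have seen that this includes the functions in (a). Let $\ell_1$ be as above. For any $\ell\in L^+$ and all small $\varepsilon>0$, Lemma 2.3 gives $-(\ell+\varepsilon\ell_1)\circ D\Phi(\bar z)\in J(\bar z)$. Since $J(\bar z)$ is closed, $-\ell\circ D\Phi(\bar z)\in J(\bar z)$. The bound now follows as in Lemma 2.1(a).

Finally, let $g_1,\dots,g_d\in J(\bar z)$ be a basis of the span of $J(\bar z)$, and let $\bar g\in J(\bar z)$ be positive on $P$. For small $\tau>0$, the functionals $g_i+\tau\bar g$ are linearly independent, belong to $J(\bar z)$, and are positive on $P$. Apply Lemma 2.5 to each of them and use (1) with $m=d$. The resulting function has a derivative of rank $d$ at $\bar z$. $\square$

Theorem 2.2 deals with one pair at a time. For the classical cones, all nondegenerate pairs can be handled by one function. We first show that, in finite dimensions, singularities outside $M$ can be removed.

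We use the theorem of Azagra and Ferrera [1]: every closed convex set in a separable Banach space is the zero set of a nonnegative $C^\infty$ convex function. From now on, when $Z$ is finite dimensional, $\rho$ denotes such a function for $C$. Mollification with a variable radius is a standard device (see [7]). Below, one of the radii is the value of the function being constructed.

**Lemma 2.6.** *Let $Z$ be finite dimensional, and let $f$ be convex, Lipschitz and admissible. Then there is a convex admissible function $\varphi$ that is $C^\infty$ on $Z\setminus M$ and has the following property. If $f$ is $C^\infty$ near $z\in M$, then so is $\varphi$, and $D\varphi(z)=Df(z)$.*

**Proof.** After scaling, we may assume that $f$ is $\frac12$-Lipschitz. Let $\eta$ be an even $C^\infty$ probability density on $Z$ supported in the unit ball. Put
$$G(z,s,t)=\iint f(z+sw+tw')\,\eta(w)\eta(w')\,dw\,dw' .$$
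The function $G$ is jointly convex, and it is even in $s$ and in $t$. In particular, it is nondecreasing in $s\ge0$. It is $\frac12$-Lipschitz in $t$, and $G(z,0,0)=f(z)$.

If $s\neq0$, the substitution $\zeta=z+sw+tw'$ for $w$ moves the parameters $z,s,t$ into $\eta$. The same can be done for $w'$ if $t\ne0$. Hence $G$ is $C^\infty$ wherever $(s,t)\ne(0,0)$. It is also $C^\infty$ near $(z,0,0)$ if $f$ is $C^\infty$ near $z$.

Define
$$H(z,t)=G(z,\rho(z),t)-t .$$
Since $\rho$ is convex and nonnegative and $G$ is nondecreasing in $s\ge 0$, the function $H$ is jointly convex. Its difference quotients in $t$ lie in $[-\frac32,-\frac12]$. Thus $H(z,\cdot)$ has exactly one zero, which we call $\varphi(z)$.

The epigraph of $\varphi$ is $\{H\le0\}$, so $\varphi$ is convex and hence continuous. Moreover, $\varphi(z)$ has the sign of $H(z,0)$, and $H(z,0)=f(z)$ for $z\in C$. Therefore $\varphi$ is admissible.

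If $z\notin M$, then $\rho(z)>0$ or $\varphi(z)<0$. In either case $H$ is $C^\infty$ near $(z,\varphi(z))$, and the implicit function theorem shows that $\varphi$ is $C^\infty$ near $z$. The same argument applies at $z\in M$ if $f$ is $C^\infty$ near $z$. At such a point, $D\rho(z)=0$ and $\partial_tG(z,0,0)=0$, so $D\varphi(z)=Df(z)$. $\square$

The functions in the next lemma are modeled on the concave function $\sum_i\min\{x_i,y_i\}$, which Mangasarian [11] used for the orthant.

**Lemma 2.7.** *Let $K$ be a symmetric cone, a polyhedral cone in a finite dimensional space, or a product of the two. Let $\bar z\in M\setminus\mathcal D$ and $\bar g\in\operatorname{ri}N(\bar z)$. Then there is a convex Lipschitz admissible function $f$ that is $C^\infty$ near every point of $M\setminus\mathcal D$ and satisfies $Df(\bar z)=-\bar g$.*

**Proof.** *Polyhedral cones.* For a nonempty face $A$ of $K$, let $A^\triangle=K^+\cap A^\perp$. Recall that $K\cap(A^\triangle)^\perp=A$. Choose $u_A\in\operatorname{ri}A^\triangle$ and $v_A\in\operatorname{ri}A$, and put
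$$g_A(x,y)=\langle x,u_A\rangle+\langle v_A,y\rangle,\qquad f=\max_A(-g_A).$$
On $C$, the functional $g_A$ is nonnegative and vanishes exactly on $A\times A^\triangle$. The union of these sets is $M$, so $f$ is admissible.

Let $(x,y)\in A\times A^\triangle$ be nondegenerate. Then $A\subseteq y^\triangle$, $A^\triangle\subseteq x^\triangle$ and $y^\triangle\perp x^\triangle$. These relations force $y^\triangle=A$ and $x^\triangle=A^\triangle$. Hence $A$ is determined by $(x,y)$, we have $N(x,y)=A^\triangle\times A$, and $f=-g_A$ near $(x,y)$. For the face determined by $\bar z$, we choose $(u_A,v_A)=\bar g$.

*Symmetric cones.* Let $K$ be the cone of squares of a Euclidean Jordan algebra $V$ with unit $e$. We identify $V^*$ with $V$ by $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. For an idempotent $c$, let $K_c$ be the cone of squares of the subalgebra $V(c,1)=\{x:c\circ x=x\}$. We use the following standard facts [5].

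- Each $x\in K$ lies in $\operatorname{ri}K_c$ for a unique idempotent $c$, its support, and $x^\triangle=K_{e-c}$.
- Two elements of $K$ are orthogonal if and only if their Jordan product is zero, if and only if their supports are orthogonal.
- Squaring is a $C^\infty$ diffeomorphism of $\operatorname{int}K$.
- For $a\in\operatorname{int}K$, the quadratic representation $Q_a$ is a self-adjoint automorphism of $K$ with inverse $Q_{a^{-1}}$.

Let $(x,y)\in M$ have supports $c$ and $c'$. The faces $K_{e-c}$ and $K_{e-c'}$ are orthogonal exactly when $\langle e-c,e-c'\rangle=\operatorname{tr}(e-c-c')=0$. So the pair is nondegenerate exactly when $c+c'=e$, that is, when $x+y\in\operatorname{int}K$. In that case $x-y$ is invertible and $N(x,y)=K_{e-c}\times K_c$.

Define
$$f_0(x,y)=\max_{s\in K\cap(e-K)}\big(-\langle x,e-s\rangle-\langle y,s\rangle\big)=\tfrac12\operatorname{tr}\big(|x-y|-x-y\big).$$
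The equality holds because the maximum of $\langle w,s\rangle$ over $s\in K\cap(e-K)$ is the sum of the positive eigenvalues of $w$. The function $f_0$ is convex, Lipschitz and nonpositive on $C$. Taking for $s$ the support of $x$ shows that $f_0=0$ on $M$.

Conversely, let $(x,y)\in C$ and $f_0(x,y)=0$. Then some $s$ satisfies $x\circ s=x$ and $y\circ s=0$, whence $\langle x,y\rangle=\langle x,s\circ y\rangle=0$. Thus $f_0$ is admissible. Since $|w|=(w^2)^{1/2}$ is $C^\infty$ near every invertible $w$, the function $f_0$ is $C^\infty$ near every point of $M\setminus\mathcal D$.

Now write $\bar z=(\bar x,\bar y)$ and let $c$ be the support of $\bar x$. Then $\bar g=(u,v)$ with $u\in\operatorname{ri}K_{e-c}$ and $v\in\operatorname{ri}K_c$. Put $a=u^{1/2}+v^{-1/2}\in\operatorname{int}K$, where the powers are taken in $V(e-c,1)$ and $V(c,1)$ respectively. Then $Q_a(e-c)=u$ and $Q_a^{-1}c=v$.

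The linear bijection $(x,y)\mapsto(Q_ax,Q_a^{-1}y)$ preserves $C$ and the pairing, so it preserves $M$, $P$ and $\mathcal D$. Therefore $f(x,y)=f_0(Q_ax,Q_a^{-1}y)$ is convex, Lipschitz, admissible, and $C^\infty$ near $M\setminus\mathcal D$. The choice $s=c$ gives $f\ge-\bar g$, with equality at $\bar z$. Hence $Df(\bar z)=-\bar g$.

*Products.* The sets $C$, $M$, $M\setminus\mathcal D$ and $N(\bar z)$ are the products of the corresponding sets for the factors. So it suffices to add the two functions constructed above. The polyhedral construction is valid also when that factor is a subspace. $\square$

**Theorem 2.3.** *Let $K$ be as in Lemma 2.7.*

(a) *If $\dim L\ge2$, there is an $L$-convex C-function that is $C^\infty$ near every point of $Z\setminus\mathcal D$. Its set of points of nondifferentiability is exactly $\mathcal D$.*

(b) *There is an integer $m$, depending only on $K$, with the following property. If $\dim L>m$, the function in* (a) *can be chosen so that*
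$$\operatorname{rank}D\Phi(x,y)=\dim x^\triangle+\dim y^\triangle\qquad\forall(x,y)\in M\setminus\mathcal D .$$
*This is the largest rank permitted by Lemma 2.1.*

**Proof.** Let $\Sigma$ be the set of pairs whose symmetric component is $(c,e-c)$ for an idempotent $c$, and whose polyhedral component is $(v_A,u_A)$ for a face $A$. Here the vectors $u_A,v_A$ are fixed once and for all, and an absent factor is ignored. Then $\Sigma$ is a nonempty compact subset of $M\setminus\mathcal D$.

(a) Take a function from Lemma 2.7, smooth it by Lemma 2.6, and insert it in (1) with $m=1$. The resulting C-function is $C^\infty$ near every point outside $\mathcal D$. By Theorem 2.1, it is nondifferentiable at every point of $\mathcal D$.

(b) The function $d(q)=\dim N(q)$ is locally constant on $\Sigma$. Indeed, there are finitely many faces $A$, and $\dim K_c$ is the trace of the projection $Q_c$, which depends continuously on $c$.

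For $q\in\Sigma$, choose $d(q)$ linearly independent elements of $\operatorname{ri}N(q)$ and apply Lemmas 2.7 and 2.6 to each. The derivatives of the resulting functions are independent at $q$, and hence near $q$. By compactness, we obtain convex admissible functions $\varphi_1,\dots,\varphi_m$, all $C^\infty$ outside $\mathcal D$, whose derivatives span a space of dimension at least $d(q)$ at every $q\in\Sigma$.

Let $z\in M\setminus\mathcal D$. By the proof of Lemma 2.7, $N(z)=N(q)$ for some $q\in\Sigma$. Put $g=-D\varphi_i(q)$. As in Lemma 2.1(a), $g\in N(q)$, so $g(q)=g(z)=0$. Convexity gives $\varphi_i\ge-g$ on $Z$, and equality holds at $z$. Thus $D\varphi_i(z)=D\varphi_i(q)$.

The C-function (1) built from $\varphi_1,\dots,\varphi_m$ therefore has rank at least $\dim N(z)$ at $z$. Lemma 2.1(a) gives equality. $\square$

For these cones and $\dim L\ge2$, Theorems 2.1 and 2.3 give an exact local form of Theorem 1.1: *some C-function is $L$-pseudoconvex near $\bar z\in M$ if and only if $\bar z$ is nondegenerate.*

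We finally apply Theorem 2.2 to a family of cones, of arbitrary dimension, that satisfy the solidity hypotheses of [8]. Let $E\ne\{0\}$ be a uniformly convex Banach space, let $X=\mathbb R\times E$, and let
$$K=\{(t,w):\|w\|\le t\},\qquad\text{so that}\qquad K^+=\{(\tau,w^*):\|w^*\|\le\tau\}.$$
Put $\Pi=\{(w,w^*):\|w\|=\|w^*\|=w^*(w)=1\}$. Up to positive scaling of each entry, the complementary pairs with both entries nonzero are
$$z(w,w^*)=\big((1,w),(1,-w^*)\big),\qquad(w,w^*)\in\Pi .$$
They are all nondegenerate, because strict convexity gives $(1,-w^*)^\triangle=\mathbb R_+(1,w)$.

We use three classical facts [4, 13]. The space $E$ is reflexive. The norm of a reflexive space is Fréchet differentiable on a dense set. Finally, by Šmulian's theorem, if the norm has Fréchet derivative $\bar w^*$ at a unit vector $\bar w$, then $\|w_k^*\|\le1$ and $w_k^*(\bar w)\to1$ imply $\|w_k^*-\bar w^*\|\to0$.

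**Theorem 2.4.** *Let $K$ be as above and let $L$ be as in Theorem 2.2. Then a continuous $L$-convex C-function exists. For $(\bar w,\bar w^*)\in\Pi$, some such function is Fréchet differentiable at $\bar z=z(\bar w,\bar w^*)$ if and only if the norm of $E$ is Fréchet differentiable at $\bar w$.*

**Proof.** Identify $Z^*$ with $X^*\times X$, and write $e=(1,0)$ in both $X$ and $X^*$. Let $S$ consist of $(e,0)$, $(0,e)$ and the functionals
$$g(w,w^*)=\big((1,-w^*),(1,w)\big),\qquad(w,w^*)\in\Pi .$$
All of them are nonnegative on $C$, and each point of $M$ is annihilated by one of them.

A point of $P$ has the form $p=(\alpha(1,v),\beta(1,-v^*))$ with $\alpha,\beta>0$, $\|v\|\le1$, $\|v^*\|\le1$ and $v^*(v)<1$. The functionals $(e,0)$ and $(0,e)$ are positive at $p$, and
$$g(w,w^*)(p)=\alpha\big(1-w^*(v)\big)+\beta\big(1-v^*(w)\big).$$
Suppose this tends to $0$ along a sequence $(w_k,w_k^*)\in\Pi$. Then $\|w_k+v\|\ge w_k^*(w_k+v)\to2$, so $w_k\to v$ by uniform convexity. This gives $v^*(v)=1$, a contradiction. Hence $f_S$ is admissible, and (1) with $\rho=\operatorname{dist}(\cdot,C)^2$ gives a continuous $L$-convex C-function.

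"⇐" Both $(e,0)$ and $(0,e)$ take the value $1$ at $\bar z$. If $g(w_k,w_k^*)(\bar z)\to0$, then $w_k\to\bar w$ as above, and $w_k^*\to\bar w^*$ by Šmulian's theorem. By Lemma 2.4, $f_S$ is Fréchet differentiable at $\bar z$. The same is then true of the C-function just constructed.

"⇒" By Theorem 2.2, some $(u,v)\in J(\bar z)\subseteq N(\bar z)$ is positive on $P$. Evaluating it at $(e,(1,-\bar w^*))\in P$ shows that $u\ne0$. Thus $u=\alpha(1,-w_0^*)$ with $\alpha>0$ and $(\bar w,w_0^*)\in\Pi$.

Let $w_k\to\bar w$ be any sequence of points at which the norm is differentiable, with derivatives $w_k^*$. Put $\hat w_k=w_k/\|w_k\|$ and $z_k=z(\hat w_k,w_k^*)$. Then
$$N(z_k)=\mathbb R_+(1,-w_k^*)\times\mathbb R_+(1,\hat w_k).$$
Since $w_k^*(\bar w)\to1$ and $\bar w^*(\hat w_k)\to1$, we have $\delta(z_k)\to0$. By the definition of $J(\bar z)$, there are $\alpha_k\ge0$ with $\alpha_k(1,-w_k^*)\to\alpha(1,-w_0^*)$. Hence $\|w_k^*-w_0^*\|\to0$.

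The subgradient inequalities for the norm at $\bar w$ and at $w_k$ give
$$0\le\|w_k\|-\|\bar w\|-w_0^*(w_k-\bar w)\le\|w_k^*-w_0^*\|\,\|w_k-\bar w\| .$$
Thus $\|w\|-\|\bar w\|-w_0^*(w-\bar w)=o(\|w-\bar w\|)$ as $w\to\bar w$ through points of differentiability. These points are dense, so by continuity the estimate holds for all $w$. $\square$

For example, let $E=\mathbb R^2$ carry the strictly convex norm $|a|+\sqrt{a^2+b^2}$, which is not differentiable at $(0,1)$. The vectors $x=(1,0,1)$ and $y=(1,0,-1)$ satisfy $x\in\operatorname{ri}y^\triangle$ and $y\in\operatorname{ri}x^\triangle$, so they are strictly complementary. For $L$ as in Theorem 2.2, continuous $L$-convex C-functions exist for this cone, yet none of them is Fréchet differentiable at $(x,y)$.

## 3 Final Remark

The obstruction found in [8, 12] at the origin is present at every degenerate pair. If $K$ is solid, these include all pairs $(x,0)$ with $x$ on the boundary of $K$. So, for solid cones in dimension at least two, a convex C-function cannot have the origin as its only point of nondifferentiability. For symmetric and polyhedral cones there is no further obstruction, while for general cones the obstruction is described by $J(\bar z)$. We do not claim that, for a general cone, one function is differentiable at all the pairs allowed by Theorem 2.2.

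The word "nonzero" in Theorem 2.2(b) cannot be omitted. For $K=\mathbb R_+$ and $a_0\in L\setminus\{0\}$, the mapping $(a,b)\mapsto(\sqrt{a^2+b^2}-a-b)^3a_0$ is a scalarly $L$-quasiconvex C-function that is differentiable at the origin.

We close with the SOCCP for the second-order cone $\mathcal K^n$, $n\ge3$. If $x$ and $y$ are nonzero and complementary, then $x^\triangle$ and $y^\triangle$ are rays. By Lemma 2.1(a), a scalarly $L$-quasiconvex C-function $\Phi:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ that is differentiable at $(x,y)$ has rank at most $2$ there. Consequently, if $F$ is differentiable at $x$ and $F(x)=y$, the Jacobian of the equation $\Phi(x,F(x))=0$ is singular at this solution.

Consider the two standard C-functions (see [2, 3]):

1. $\Phi_{\rm FB}(x,y)=x+y-(x^2+y^2)^{1/2}$;
2. $\Phi_{\rm NR}(x,y)=x-(x-y)_+$.

Both are smooth near such a pair, because $x+y\in\operatorname{int}\mathcal K^n$. Both satisfy $D\Phi(x,y)(h,h)=h$ there. For $\Phi_{\rm NR}$ this is immediate. For $\Phi_{\rm FB}$, we have $(x^2+y^2)^{1/2}=x+y$, and the derivative $k$ of the square root in the direction $(h,h)$ solves $(x+y)\circ k=(x+y)\circ h$, so $k=h$. Both derivatives therefore have rank $n$.

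It follows that, for $n\ge3$, neither function is $L$-convex, or even scalarly $L$-quasiconvex, for any pointed closed convex cone $L\subseteq\mathbb R^n$. Theorem 1.1 gives no information on these two functions, since they are not differentiable everywhere.
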